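\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal E_\omega}

\begin{document}
\title{Exact Controllability of Waves without Geometric Control under Small Lossless Boundary Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the wave equation in a smooth bounded domain of dimension at least two. One part of the boundary carries a Dirichlet control. The rest is divided into patches, each with a static, energy preserving, collocated feedback that is nonlocal within the patch. We prove that arbitrarily small feedbacks of this kind produce exact controllability, without the geometric control condition, if no union of patches traps the rays of normal incidence. For convex domains this assumption is also necessary. If almost every normal ray from the patches next meets the boundary transversally, and does so obliquely or in the control region, then exact controllability is an open and dense property of small feedbacks, within the norm closure of those having some Sobolev regularity. This applies to arbitrarily small control regions on every ellipsoid other than a ball.
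\end{abstract}

\section{Introduction}

For finite dimensional linear systems, controllability is both open and dense \cite{LM}: a small perturbation cannot destroy it, and a small perturbation can always create it. Davison and Wang \cite{DW} and Corfmat and Morse \cite{CM} went further and studied when static output feedback makes a system controllable through a single channel. For partial differential equations with boundary control, such questions can be posed for the well-posed and regular linear systems of Salamon \cite{Sal} and Weiss \cite{Wei}, with exact controllability in place of controllability.

Openness has been established in considerable generality. Hadd \cite{Had} and Tucsnak and Weiss \cite{TW} treated small admissible perturbations of the generator. Duprez and Olive \cite{DO} replaced smallness by compactness and a spectral test. Mei and Peng \cite{MP} proved that exact controllability through one boundary channel survives a regular feedback of small gain in a second channel. Their examples include Schr\"odinger and wave equations with Dirichlet control on a part $\Gamma_0$ of the boundary and collocated feedback on the remaining part $\Gamma_1$. All these results start from a system that is already exactly controllable. Less is known about density. Zhao and Weiss \cite{ZW} obtained generic exact controllability for a well-posed system coupled to a finite dimensional one.

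For waves there seems to be a strong obstruction to density. The geometric control condition of Bardos, Lebeau and Rauch \cite{BLR} requires every ray to reach $\Gamma_0$, and it is essentially necessary \cite{Ral,BG}. Schenck \cite{Sch} and Dyatlov, Jin and Nonnenmacher \cite{DJN} obtained exponential decay of damped waves without it on certain negatively curved manifolds, but with a loss of derivatives. Privat, Tr\'elat and Zuazua \cite{PTZ} studied observability averaged over random initial data. Closest in spirit to the present paper, Chatterjee and Galkowski \cite{CG} constructed small random perturbations of the Laplacian, acting throughout the domain, whose eigenfunctions equidistribute. Exact controllability asks for more, namely a uniform bound on all quasimodes of a fixed width.

Our purpose is to show that this obstruction is unstable under the boundary perturbations of \cite{MP}, once the gain is allowed to be an operator. We leave the domain and the interior equation unchanged, divide $\Gamma_1$ into patches, and put a real skew-adjoint gain on each patch. Only the rays that leave the wall at a right angle then matter.
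\begin{itemize}
\item If no union of patches traps these rays, then arbitrarily small gains give exact controllability from $\Gamma_0$ in finite time, in the usual spaces (Theorem \ref{exist}). For a convex domain this condition is necessary, even if large admissible skew-adjoint gains are allowed (Theorem \ref{nec}).
\item If almost every such ray next meets the boundary transversally, and either obliquely or in $\Gamma_0$, then the gains giving exact controllability are open and dense near zero (Theorem \ref{generic}). Here the gains range over the norm closure of those bounded on some $H^s$, $0<s<1/2$.
\end{itemize}
On an ellipsoid other than a ball, both $\Gamma_0$ and the patches may be as small as we please. The proof is probabilistic, and we do not estimate the control time.

The paper is organized as follows. Section 2 introduces the boundary system and collects frequency domain estimates and geometric lemmas. Section 3 begins with an abstract perturbation theorem, applies it to obtain the results above, and gives examples.

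\section{Preliminaries}

In this section we describe the system and prepare the estimates used later. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward unit normal $\nu$. Put $d=n-1$ and $U=L^2(\Gamma)$. Let $P_0,\dots,P_m$, $m\ge1$, be disjoint nonempty open subsets of $\Gamma$, with Lipschitz or empty boundaries, whose closures cover $\Gamma$. We write $\Gamma_0=P_0$ and $\Gamma_1=P_1\cup\dots\cup P_m$, and call $P_1,\dots,P_m$ the {\it patches}. Functions on a part of $\Gamma$ are extended by zero, and $g_\alpha=1_{P_\alpha}g$. Spaces are complex, and inner products are linear in the first variable. With $\Delta_D$ the Dirichlet Laplacian, consider
\begin{equation}\label{wave}
\left\{\begin{array}{ll}
w_{tt}=\Delta w&\mbox{in }\Omega,\\
w=u&\mbox{on }\Gamma,\\
y=\partial_\nu\Delta_D^{-1}w_t&\mbox{on }\Gamma.
\end{array}\right.
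\end{equation}

\begin{theorem}[\cite{Amm,LT,GZ,Lio}]\label{known}
System \eqref{wave} is well-posed and regular, with state $(w,w_t)\in L^2(\Omega)\times H^{-1}(\Omega)$ and with input and output space $U$. For $u=0$ it is exactly observable in some finite time.
\end{theorem}

Let $F(t)$ be its input-output map. An operator $K\in L(U)$ is an {\it admissible} feedback if $I-F(1)K$ is invertible, and the closed loop is then well-posed \cite{Wei}.

\begin{definition}
A {\it lossless feedback} is an operator $K=0\oplus K_1\oplus\dots\oplus K_m$, where $K_\alpha$ is bounded and skew-adjoint on $L^2(P_\alpha)$ and maps real functions to real functions. It is {\it tame} if it is bounded on $H^s(\Gamma)$ for some $s\in(0,1/2)$. It is {\it controlling} if it is admissible and \eqref{wave} with
$$u=Ky+v,\qquad v(t)\in L^2(\Gamma_0),$$
is exactly controllable in some time $T<\infty$ by controls $v\in L^2((0,T)\times\Gamma_0)$. We denote by $\mathcal K$ the closure in $L(U)$ of the tame lossless feedbacks.
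\end{definition}

The space $\mathcal K$ contains the compact lossless feedbacks and the compressions to the patches of real skew-adjoint classical pseudodifferential operators of order zero.

We use the state $z=(p,\phi)=(w,\Delta_D^{-1}w_t)$ in $X=L^2(\Omega)\times H^1_0(\Omega)$, with $\|z\|^2=\|p\|^2+\|\nabla\phi\|^2$. Let $D:U\to H^{1/2}(\Omega)$ be harmonic extension. Let $Z$ consist of those $z$ for which $\phi\in H^2\cap H_0^1$ and $p-Du\in H^1_0$ for some, necessarily unique, $u\in U$. Given $z\in Z$ and $\omega\in\mathbb R$, we always write $u$ for this function, and
\begin{gather*}
Lz=(\Delta\phi,\,p-Du),\qquad y=\partial_\nu\phi,\qquad f=(f_1,f_2)=(L-i\omega)z,\\
\|z\|_*^2=\|z\|^2+\|u\|^2+\|y\|^2.
\end{gather*}
For $\omega\ge1$ we put $h=1/\omega$ and $N=\lfloor\omega\rfloor^d$. Green's formula gives
\begin{equation}\label{green}
\ip{f}{z'}+\ip{z}{f'}=\ip{y}{u'}+\ip{u}{y'},\qquad z,z'\in Z.
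\end{equation}
The function $e^{i\omega t}z$ is a trajectory with boundary input $e^{i\omega t}u$ and distributed input $-e^{i\omega t}f$. Hence Theorem \ref{known} yields, uniformly in $\omega$,
\begin{align}
\|y\|&\le C_0(\|z\|+\|u\|+\|f\|),\label{upper}\\
\|z\|_*&\le C_0(\|f\|+\|u\|+\|y\|).\label{full}
\end{align}
Fix $\kappa_0\in(0,1]$ with $\kappa_0C_0\le1/2$ and $\kappa_0\|F(1)\|\le1$. Every $K$ with $\|K\|<\kappa_0$ is admissible. For $K\in L(U)$ let $A_K$ be the restriction of $L$ to $\{u=Ky\}$. It has the compact inverse
\begin{equation}\label{inverse}
A_K^{-1}(g_1,g_2)=(g_2+DK\partial_\nu\Delta_D^{-1}g_1,\ \Delta_D^{-1}g_1).
\end{equation}

\begin{lemma}\label{hautus}
Let $K$ be an admissible lossless feedback. If $K$ is controlling, then
\begin{equation}\label{H}
\|z\|_*\le C(\|f\|+\|y_0\|+\|u-Ky\|)
\end{equation}
for all $z\in Z$ and $\omega\in\mathbb R$. Conversely, $K$ is controlling if \eqref{H} holds for all $z\in D(A_K)$ and $\omega\in\mathbb R$.
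\end{lemma}

\begin{proof}
Identity \eqref{green} is unchanged when $u,u'$ are replaced by $u-Ky$, $u'-Ky'$. Together with \eqref{inverse}, this shows that the closed-loop generator $A_K$ is skew-adjoint and that the adjoint of the control operator for $v$ is $z\mapsto y_0$. Thus $K$ is controlling if and only if the group generated by $A_K$ is exactly observable through $y_0$. By \cite{BZ,Mil} (see \cite[Section 6.6]{TW}), a unitary group with generator $A$ and admissible observation $\mathcal C$ is exactly observable in some time if and only if $\|z\|\le C(\|(A-i\omega)z\|+\|\mathcal Cz\|)$ on $D(A)$, uniformly in $\omega\in\mathbb R$. This gives the converse. The first assertion follows in the same way as \eqref{full}, using the closed loop.
\end{proof}

In particular, the controlling feedbacks form an open set. This is the robustness result of \cite{MP} in the present situation. The next lemma reduces our problem to high frequencies.

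\begin{lemma}\label{low}
Let $K$ be lossless with $\|K\|<\kappa_0$. If \eqref{H} holds for all $z\in Z$ and all large positive $\omega$, then $kK$ is controlling for some values $k<1$ arbitrarily close to $1$.
\end{lemma}

\begin{proof}
By complex conjugation, \eqref{H} holds for all large $|\omega|$. It remains true for $kK$ when $k$ is close to $1$.

The compact self-adjoint operators $iA_{kK}^{-1}$ depend affinely on $k\in[0,1]$. By Rellich's theorem \cite[Chapter VII, \S3]{Kat}, the eigenvalues $i\omega(k)$ of $A_{kK}$ and orthonormal eigenvectors can be chosen analytic in $k$, and a branch can be continued as long as $\omega(k)$ stays bounded. For a normalized branch, \eqref{green} and \eqref{upper} give $|\omega'(k)|=|\ip{Ky}{y}|\le4C_0^2$. So there are countably many branches, all defined on $[0,1]$.

Group together the branches whose eigenvalues coincide identically. For each group, the Gram determinant of the traces $y_0$ is analytic in $k$. It is nonzero at $k=0$, because a Dirichlet eigenfunction cannot have zero Cauchy data on $\Gamma_0$. Outside a countable set of $k$, these determinants are all nonzero and different groups have different eigenvalues. For such $k$, no eigenvector of $A_{kK}$ has $y_0=0$. As $A_{kK}^{-1}$ is compact, \eqref{H} for $kK$ follows on $D(A_{kK})$ for $\omega$ in any bounded interval. Now apply Lemma \ref{hautus}.
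\end{proof}

For a Lipschitz open set $P\subset\Gamma$, let $(e_i)$ be a real orthonormal basis of Dirichlet eigenfunctions of $-\Delta_\Gamma$ on $P$, in order of increasing eigenvalues. Let $Q_t$ be the orthogonal projection onto the span of the $e_i$ with $i\le t$; for $P=P_\alpha$ we write $Q^\alpha_t$. For $0<s<1/2$, multiplication by $1_P$ is bounded on $H^s(\Gamma)$. Interpolation, duality and Weyl's law give
\begin{equation}\label{sob}
\|g\|_{H^{\pm s}(\Gamma)}^2\asymp\sum_i i^{\pm2s/d}|\ip{g}{e_i}|^2,\qquad g\in L^2(P).
\end{equation}

\begin{lemma}\label{tight}
For each $\theta>0$ there is $M$ such that
$$\|(I-Q^\alpha_{MN})y_\alpha\|\le\theta(\|z\|_*+\|f\|),\qquad z\in Z,\ \omega\ge1,\ 1\le\alpha\le m.$$
\end{lemma}

\begin{proof}
Assume $\|z\|_*+\|f\|=1$ and put $\psi=\omega\phi$. Then
$$h^2\Delta\psi=ip+hf_1,\qquad h^2\Delta\psi+\psi=iDu+if_2+hf_1,$$
so $h^k\|\psi\|_{H^k}\le C$ for $k=0,1,2$. Let $t$ be the distance to $\Gamma$. In a collar, $\Delta=\partial_t^2+\Delta_\Gamma+tR_2+R_1$, with smooth differential operators $R_k$ of order $k$. The $L^2$ norms of $Du$ and $f_2$ on the surfaces $t={\rm const}$ are bounded, by the Poisson kernel estimate and the trace theorem. Hence, with a cutoff $\chi(t)$ supported in the collar and equal to $1$ near $0$,
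$$G=(h^2\partial_t^2+h^2\Delta_\Gamma+1)(\chi\psi)\quad\mbox{satisfies}\quad\|e^{-t/h}G\|_{L^2(\mathbb R_+\times\Gamma)}\le Ch^{1/2}.$$
Take the coefficients $G_\mu(t)$, $y_\mu$ along an eigenfunction of $-\Delta_\Gamma$ on $\Gamma$ with eigenvalue $\mu^2$, where $h\mu\ge r\ge3$. Put $\kappa=(h^2\mu^2-1)^{1/2}$. Since $\psi=0$ and $y=-h\partial_t\psi$ at $t=0$, integration by parts gives
$$y_\mu=\frac1h\int_0^\infty e^{-\kappa t/h}G_\mu\,dt,\qquad|y_\mu|^2\le\frac{\|e^{-t/h}G_\mu\|^2}{2h(\kappa-1)}.$$
So the part of $y$ with $h\mu\ge r$ has norm at most $Cr^{-1/2}$. The other part has $H^{1/4}$ norm at most $C(r\omega)^{1/4}$. By \eqref{sob}, the quantity to be estimated is at most $Cr^{-1/2}+C(rM^{-1/d})^{1/4}$. Choose $r$ and then $M$.
\end{proof}

\begin{definition}
A {\it chord} from $q\in\Gamma$ to $q'\in\Gamma\setminus\{q\}$ is a segment whose other points lie in $\Omega$. It is {\it transversal} if it is tangent to $\Gamma$ at neither end. The {\it normal chord} from $q$ is the chord with direction $-\nu(q)$. A nonempty union $R$ of patches is a {\it normal trap} if every transversal normal chord from a point of $R$ ends orthogonally to $\Gamma$ at a point of $\overline R$.
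\end{definition}

Transversal chords persist under small changes of their ends. In a convex domain every chord is transversal.

\begin{lemma}\label{order}
The patches can be numbered so that, for each $k\ge1$, a transversal chord joins $P_k$ to some $P_l$ with $0\le l<k$.
\end{lemma}

\begin{proof}
Split $P_0,\dots,P_m$ into two nonempty families with unions $R,R'$. It suffices to join $R$ to $R'$. The points of $\Omega$ having a nearest boundary point in $\overline R$, respectively in $\overline{R'}$, form two nonempty relatively closed sets covering $\Omega$. These sets meet, so some open ball in $\Omega$ touches $\Gamma$ at $q\in\overline R$ and at $q'\in\overline{R'}$. If $q\ne q'$, the chord between them is transversal, and we move its ends into $R$ and $R'$. If $q=q'$, Sard's theorem for the radial projection centered at $q$ gives a transversal chord from $q$. Move its far end into one of $R,R'$, and then move $q$ into the other.
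\end{proof}

The last lemma of this section relates the boundary data at the two ends of a chord.

\begin{lemma}\label{beam}
Fix a transversal chord from $q$ to $q'$ with unit direction $\xi$, and fix a sign. Put $\tau=(1-(\xi\cdot\nu(q))^2)^{1/2}$ and $\zeta=\pm\xi\cdot\nu(q)-i\tau$. For small $\sigma>0$ and $\omega\ge\omega(\sigma)$, there is a linear map which assigns to each $g\in H^1(\Gamma)$ supported in $B(q,\sigma^2)$ four functions $u^a,y^a,u^b,y^b\in U$ of norm at most $C\|g\|$, with the following properties when $\|g\|=1$.

(i) For all $z\in Z$,
$$|\ip{y}{u^a+u^b}+\ip{u}{y^a+y^b}|\le C\|f\|+O(h)\|z\|.$$

(ii) If $\|h\nabla_\Gamma(e^{\mp i\omega\xi\cdot x}g)\|\le\sigma^2$, then $\|u^a-g\|+\|y^a-\bar\zeta g\|\le C\sqrt\sigma$.

(iii) The functions $u^a,y^a$ are $O(h)$ in $L^2$ beyond any fixed positive distance from $\supp g$. The functions $u^b,y^b$ are $O(h)$ in $L^2$ outside $B(q',C\sigma)$.

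(iv) If $\xi\ne\nu(q')$, then $u^b,y^b$ are $O(h)$ in $H^{-1}(\Gamma)$.

\noindent Here $C$ is independent of $\sigma$. The terms $O(h)$ may depend on $\sigma$ but are uniform in $g$.
\end{lemma}

\begin{proof}
Take coordinates $x=(x',x_n)$ with $q=0$ and $\xi=(0,1)$. Near the chord, $\Omega$ is given by $\gamma_0(x')<x_n<\gamma_1(x')$. Extend $\gamma_0,\gamma_1$ to functions in $C_c^\infty(\mathbb R^d)$. Let $\chi\in C_c^\infty(\{|\eta|<2\})$ satisfy $0\le\chi\le1$ and equal $1$ on the unit ball. With $q_r=(r,\gamma_0(r))$ and $k(\eta)=(\eta,\sqrt{1-|\eta|^2})$, set
\begin{equation}\label{Phi}
\Phi(x)=(2\pi h)^{-d}\iint e^{ik(\eta)\cdot(x-q_r)/h}\chi(\eta/\sigma)^2g(q_r)\,dr\,d\eta.
\end{equation}
Then $(\Delta+\omega^2)\Phi=0$. This is the choice for the upper sign. For the lower sign, reverse the phase and argue identically.

{\bf Step 1: traces.} For $j=0,1$ define
$$T_j\beta(x')=(2\pi h)^{-d/2}\int e^{i(x'\cdot\eta+\gamma_j(x')(k_n(\eta)-1))/h}\chi(\eta/\sigma)\beta(\eta)\,d\eta.$$
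The trace of $\Phi$ on the graph of $\gamma_j$ is $e^{i\gamma_j/h}T_jT_0^*b$, where $b(r)=e^{-i\gamma_0(r)/h}g(q_r)$. The kernel of $T_jT_j^*$ is $(\sigma/2\pi h)^dI(a,t)$, where
\begin{gather*}
a=\frac{\sigma(x'-r)}h,\qquad t=\frac{\sigma(\gamma_j(x')-\gamma_j(r))}h,\\
I(a,t)=\int e^{i(a\cdot\eta+t(k_n(\sigma\eta)-1)/\sigma)}\chi(\eta)^2\,d\eta.
\end{gather*}
We have $|t|\le C|a|$, and $(k_n(\sigma\eta)-1)/\sigma$ is $O(\sigma)$ with all its derivatives. In this range of $t$, integration by parts gives $|\partial_tI|\le C\sigma(1+|a|)^{-d-2}$. Hence $|I(a,t)-I(a,0)|\le C\sigma(1+|a|)^{-d-1}$, and Schur's test gives
\begin{equation}\label{TT}
\|T_jT_j^*-\chi(-ih\nabla/\sigma)^2\|\le C\sigma.
\end{equation}
So both traces of $\Phi$ are bounded in $L^2$. Applying $(-ih\partial)^\beta-\xi^\beta$ to $\Phi$ multiplies $T_0^*b$ by $k(\eta)^\beta-\xi^\beta=O(\sigma)$. Therefore, on both graphs,
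\begin{equation}\label{deriv}
\|(-ih\partial)^\beta\Phi-\xi^\beta\Phi\|_{L^2}\le C\sigma,\qquad|\beta|\le2.
\end{equation}

{\bf Step 2: a test state.} The $\eta$-gradient of the phase in \eqref{Phi} is $x'-r-(x_n-\gamma_0(r))\eta/k_n$. Thus, for a suitable $C_2$, the function $\Phi$ and its derivatives are $O(h^\infty)$ where $|x'|\ge C_2\sigma$ in $\overline\Omega$. The same holds on the lower graph at a fixed distance from $\supp g$. Let $p'=\chi(x'/(C_2\sigma))\Phi$ between the two graphs, and $p'=0$ elsewhere in $\Omega$. Put $u'=p'|_\Gamma$ and $z'=(p',(p'-Du')/(i\omega))\in Z$. Then
$$f'=O(h^\infty),\qquad y'=-ih\partial_\nu p'+ih\Lambda u',\qquad\Lambda=\partial_\nu D.$$
Split the Cauchy data of $p'$ into their parts on the lower and upper graphs. This defines $u'=u^a+u^b$ and $y'=y^a+y^b$. Recall that $\Lambda-\sqrt{-\Delta_\Gamma}$ is a pseudodifferential operator of order zero \cite[Chapter 7, \S11]{Tay}. By \eqref{deriv} the four functions are bounded, and by \eqref{full} so is $z'$. Now \eqref{green} gives (i). Since the kernel of $\Lambda$ is smooth off the diagonal, (iii) also follows.

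{\bf Step 3: the remaining estimates.} Under the hypothesis of (ii), \eqref{TT} gives $\|u^a-g\|\le C\sigma$. As $\nu=\nu(q)+O(\sigma)$ on $\supp u^a$, \eqref{deriv} gives
$$\|-ih\partial_\nu p'-(\xi\cdot\nu(q))u^a\|\le C\sigma,\qquad\|(-h^2\Delta_\Gamma-\tau^2)u^a\|\le C\sigma,$$
where the first norm is taken on the lower graph. The spectral theorem and the inequality $|\sqrt\lambda-\tau|^2\le|\lambda-\tau^2|$ imply $\|(h\Lambda-\tau)u^a\|\le C\sqrt\sigma$. This proves (ii).

For (iv), we may assume $\partial_1\gamma_1(0)\ne0$. Up to $O(h^\infty)$, the traces of $p'$ and $h\partial_\nu p'$ on the upper graph have the form
$$(2\pi h)^{-d/2}\int e^{i\varphi/h}c(x',\eta)\chi(\eta/\sigma)T_0^*b(\eta)\,d\eta,\qquad\varphi=x'\cdot\eta+\gamma_1(x')k_n(\eta),$$
with $c\in C_c^\infty$ and $\partial_1\varphi\ne0$ on $\supp c$. Every such expression is bounded in $L^2$, because Fourier inversion of $c$ in $x'$ reduces it to $T_1$. The identity $e^{i\varphi/h}=-ih(\partial_1\varphi)^{-1}\partial_1e^{i\varphi/h}$ then shows that both traces are $O(h)$ in $H^{-1}$. So is $h\Lambda u^b$.
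\end{proof}

\section{Main Results}

In this section we first prove an abstract perturbation theorem and then apply it to \eqref{wave}. At frequency $\omega$ a patch has about $N$ active boundary modes. We shall see that vanishing of the observation imposes a number of additional linear conditions that is proportional to $N$. A random boundary relation is exponentially unlikely to be compatible with them, so one relation can serve all high frequencies.

We start with the finite dimensional statement. Its proof follows the net method used for no-gaps delocalization by Rudelson and Vershynin \cite{RV}, including their idea of sorting complex vectors by how close they are to being real.

\begin{lemma}\label{random}
Let $W$ be a $k\times k$ real skew-symmetric matrix with independent $\mathcal N(0,1/k)$ entries above the diagonal. For each $\delta\in(0,1)$ there are $\eta>0$ and $k_0$ with the following property. If $k\ge k_0$ and $\mathcal Z\subset\mathbb C^k\times\mathbb C^k$ is a complex subspace of dimension $r\le(1-\delta)k$, then with probability at least $1-2e^{-k/4}$,
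$$\|W\|\le4\quad\mbox{and}\quad\dist((x,Wx),\mathcal Z)\ge\eta\|x\|\quad\mbox{for all }x\in\mathbb C^k.$$
\end{lemma}

\begin{proof}
Write $W=(G-G^T)/\sqrt{2k}$ with a standard Gaussian matrix $G$. The bound $\mathbb P(\|G\|>2\sqrt k+t)\le e^{-t^2/2}$ of \cite{DS} gives $\mathbb P(\|W\|>4)\le e^{-k/4}$.

Let $\eta<1$. After multiplication by a phase, a unit vector has the form $x=x_1+ix_2$ with real orthogonal $x_1,x_2$ and $\|x_1\|\ge\|x_2\|$. Its {\it class} is the least $s\in\{\eta,2\eta,4\eta,\dots\}$ with $\|x_2\|\le s$. If $\|W\|\le4$ and the inequality fails for $x$ of class $s$, then $(x,Wx)$ lies within $\eta$ of
$$\mathcal Z_s=\{a\in\mathcal Z:\|a\|\le6,\ \|\Im a\|\le6s\}.$$
The real quadratic form $q(a)=\|\Im a\|^2$ satisfies $q(a)+q(ia)=\|a\|^2$. So at least $r$ of its $2r$ eigenvalues on $\mathcal Z$ are at least $1/2$, and $\mathcal Z_s$ lies in a product of two real $r$-dimensional balls of radii $6$ and $9s$. Consequently the set of pairs $(x,v)$ within $\eta$ of $\mathcal Z_s$, with $x$ of class $s$, contains a deterministic $4\eta$-net of at most $(Cs/\eta^2)^r$ points. Failure implies $\|Wx-v\|\le20\eta$ at one of these points.

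Fix such a point. The law of $W$ is invariant under real orthogonal conjugation, so we may take $x_1,x_2$ along the first two coordinate axes. The entries $W_{j1},W_{j2}$, $j\ge3$, are independent. Moreover $\|x_1\|\ge2^{-1/2}$, and $\|x_2\|>s/2$ unless $s=\eta$. Bounding Gaussian densities by their maxima gives
$$\mathbb P(\|Wx-v\|\le20\eta)\le(C\eta)^{k-2}(C\eta/s)^{k-2},$$
where the second factor is a trivial bound if $s=\eta$. For large $k$ we have $k-2-r\ge\delta k/2\ge1$. The sum over all net points is then at most
$$C^k\sum_s(\eta^2/s)^{k-2-r}\le2C^k\eta^{\delta k/2},$$
with an absolute constant $C$. This is less than $e^{-k/4}$ if $\eta$ is small enough.
\end{proof}

In the next theorem, $(\mathcal V,\|\cdot\|_*)$ is any complex normed space, and $z\mapsto u$, $z\mapsto y$ are linear contractions from $\mathcal V$ into a Hilbert space $\mathcal U$. The latter has an orthonormal basis $(e_i)_{i\ge1}$, with projections $Q_t$ as before, and $N=\lfloor\omega\rfloor^d$. We write $\Pi_F$ for the orthogonal projection onto $F$. The errors and observations are collected in linear maps $\E$ from $\mathcal V$ into a Hilbert space, which satisfy
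\begin{equation}\label{lip}
\|\E z-\mathcal E_{\omega'}z\|\le|\omega-\omega'|\,\|z\|_*\quad\mbox{if }\lfloor\omega\rfloor=\lfloor\omega'\rfloor.
\end{equation}

\begin{theorem}\label{abstract}
Let $K\in L(\mathcal U)$, $\|K\|\le1$, $C\ge1$, $|\zeta|=1$ and $c=1-|\Im\zeta|>0$. Put $\theta=c/(60C)^2$. Suppose that there are $0<\delta<M$, a constant $C_1$, and subspaces $F_\omega\subset Q_{MN}\mathcal U$ with $\dim F_\omega\ge2\delta N$ such that, for all large $\omega$ and all $z\in\mathcal V$,

(i) $\|z\|_*\le C(\|\E z\|+\|u-Ky\|+\|(I-Q_{\delta N})y\|)$;

(ii) $|\Re\ip{u}{y}|\le C_1\|\E z\|\,\|z\|_*$;

(iii) $\|(I-Q_{MN})y\|\le\theta\|z\|_*+C_1\|\E z\|$;

(iv) $\|\Pi_{F_\omega}(y+\zeta u)\|\le\theta\|z\|_*+C_1\|\E z\|$.

\noindent Then for every $\varepsilon>0$ there are a constant $C'$ and a skew-adjoint operator $W$, with real matrix and $\|W\|<\varepsilon$, such that
\begin{equation}\label{goal}
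\|z\|_*\le C'(\|\E z\|+\|u-(K+W)y\|)
\end{equation}
for all large $\omega$ and all $z$. Moreover, $W$ is bounded for each of the norms $(\sum i^r|\ip{g}{e_i}|^2)^{1/2}$, $r\in\mathbb R$.
\end{theorem}

\begin{proof}
Fix an integer $b\ge\max(2,M/\delta)$. Let $E_j$ be the span of the $e_i$ with $b^j<i\le b^{j+2}$, and put $k_j=\dim E_j$. Take independent matrices $W_j$ on $E_j$ as in Lemma \ref{random}, and replace any matrix of norm greater than $4$ by zero. Set
$$W=\rho\sum_{j\ge0}W_j\Pi_{E_j},\qquad0<8\rho<\min(\varepsilon,1/(4C)).$$
Blocks with indices of the same parity are orthogonal, so $\|W\|\le8\rho$. The weights $i^r$ are comparable within each block, which gives the last assertion.

{\bf Step 1: reduction to one block.} Fix a large $\omega$ and choose $j$ with $b^j\le\delta N<b^{j+1}$. Then $b^{j+2}\ge MN$. Write $\Pi=\Pi_{E_j}$, $Q=Q_{b^{j+2}}$ and $K_*=K+W-\rho W_j\Pi$. The operator $K_*$ is independent of $W_j$. Define
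$$\tilde u=\Pi(u-K_*y),\qquad\mathcal Fz=(\E z,(I-\Pi)(u-K_*y)),\qquad e=\|\mathcal Fz\|.$$
All implied constants below are deterministic and independent of $\omega$. We have
$$\|u-Ky\|\le\|\tilde u\|+e+8\rho\|z\|_*,\qquad\|(I-Q_{\delta N})y\|\le\|\Pi y\|+\theta\|z\|_*+C_1e.$$
Hence (i) implies
\begin{equation}\label{one}
\|z\|_*\le2C(\|\tilde u\|+\|\Pi y\|)+O(e).
\end{equation}
Put $a^2=\|Qu\|^2+\|Qy\|^2$. Since $\|K_*\|\le2$, (iii) gives $\|\tilde u\|\le\|Qu\|+2\|Qy\|+2\theta\|z\|_*+O(e)$. Thus
\begin{equation}\label{two}
\|z\|_*\le13Ca+O(e).
\end{equation}

{\bf Step 2: the loss of dimension.} Let $Jz=(Q-\Pi_{F_\omega})(y+\zeta u)$. Expanding the square, and using (ii) and (iii), we get
$$\|Q(y+\zeta u)\|^2\ge ca^2-2|\Re\ip{u}{Qy}|\ge ca^2-2\theta\|z\|_*^2-4C_1e\|z\|_*.$$
By (iv) it follows that $ca^2\le\|Jz\|^2+4\theta\|z\|_*^2+O(e^2)$. As $26C\sqrt{\theta/c}<1/2$, \eqref{two} yields
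\begin{equation}\label{three}
\|z\|_*=O(e+\|Jz\|).
\end{equation}
Because $b^j\le\delta N$ and $k_j\le b^2\delta N$,
$$\operatorname{rank}J\le b^{j+2}-2\delta N\le k_j-\delta N\le(1-b^{-2})k_j.$$
By \eqref{three}, the assignment $(\mathcal Fz,Jz)\mapsto(\Pi y,\tilde u/\rho)$ is well defined and uniformly bounded. Extend it by continuity, and by zero on the orthogonal complement of its domain. This gives $(\Pi y,\tilde u/\rho)=T_1\mathcal Fz+T_2Jz$ with $\|T_1\|=O(1)$. The space $\mathcal Z=\operatorname{Ran}(T_2J)\subset E_j\times E_j$ has dimension at most $(1-b^{-2})k_j$, does not depend on $W_j$, and satisfies
\begin{equation}\label{four}
\dist((\Pi y,\tilde u/\rho),\mathcal Z)=O(e).
\end{equation}

{\bf Step 3: all frequencies.} Condition on all matrices except $W_j$ and apply Lemma \ref{random}. Observe that
\begin{align*}
\tilde u-\rho W_j\Pi y&=\Pi(u-(K+W)y),\\
(I-\Pi)(u-K_*y)&=(I-\Pi)(u-(K+W)y).
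\end{align*}
By \eqref{four}, outside an event of probability at most $2e^{-k_j/4}$, both $\|\Pi y\|$ and $\|\tilde u\|$ are $O(\|\E z\|+\|u-(K+W)y\|)$ for every $z$. Then \eqref{one} gives \eqref{goal} at this $\omega$, with a deterministic constant $C''$.

Take an integer $l\ge2C''$. Since $k_j\ge b^{j+1}>\delta N$, the failure probabilities are summable over $\omega\in l^{-1}\mathbb N$. By the Borel--Cantelli lemma, almost surely the estimate holds at all large points of this grid. By \eqref{lip} it then holds for all large $\omega$ with $C'=2C''$.
\end{proof}

To apply the theorem, we must dispose of the modes of index $o(N)$, which are not observed in (i). These modes describe waves of normal incidence.

\begin{definition}
Let $\omega_j\to+\infty$. A bounded sequence in $U$ is {\it slow} if it differs by $o(1)$ in $U$ from a sequence whose $H^1$ norms are $o(\omega_j)$. A {\it hidden sequence} for a tame lossless feedback $K$ consists of $\omega_j\to+\infty$ and $z^j\in Z$ such that $y^j$ is slow and
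$$\|z^j\|_*=1,\qquad f^j\to0,\qquad y^j_0\to0,\qquad u^j-Ky^j\to0.$$
\end{definition}

Spectral truncation and interpolation show that one may equally require $H^s$ norms $o(\omega_j^s)$, for any $s\in(0,1]$. Hence tame feedbacks preserve slowness, and $u^j$ is also slow in a hidden sequence.

\begin{theorem}\label{approx}
Let $K$ be a tame lossless feedback with $\|K\|<\kappa_0$ which has no hidden sequence. Then $K$ is a norm limit of tame controlling feedbacks.
\end{theorem}

\begin{proof}
Number the patches as in Lemma \ref{order}. For $0\le k\le m$, consider the assertion that, for some $C$ and $\delta>0$, all large $\omega$ and all $z\in Z$,
\begin{equation}\label{Sk}
\|z\|_*\le C\Big(\|f\|+\|y_0\|+\sum_{\alpha=0}^m\|(u-Ky)_\alpha\|+\sum_{\alpha=1}^k\|(I-Q^\alpha_{\delta N})y_\alpha\|\Big).
\end{equation}
We may decrease $\delta$ without changing $C$. The assertion is true for $k=m$. Otherwise, its failure for $C=j$, $\delta=1/j$ and some $\omega_j\ge j$ would produce a hidden sequence, by \eqref{sob}. We show that an arbitrarily small tame change of $K_k$ leads from $k$ to $k-1$. For $k=0$ the assertion is \eqref{H} at large $\omega$, so Lemma \ref{low} then finishes the proof.

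Apply Theorem \ref{abstract} to $\mathcal V=Z$, the maps $u_k,y_k$ and the operator $K_k$. Let $\E z$ be the list of all vectors on the right of \eqref{Sk}, except the two with $\alpha=k$. Then \eqref{lip} holds, and (i) holds with a constant independent of small $\delta$. By \eqref{green} and skew-adjointness,
$$\Re\ip{u_k}{y_k}=\Re\ip{f}{z}-\sum_{\alpha\ne k}\Re\ip{(u-Ky)_\alpha}{y_\alpha},$$
which gives (ii). Choose a transversal chord from $q\in P_k$ to $q'\in P_l$, $l<k$, and take $\zeta$ from Lemma \ref{beam} with the upper sign. This fixes $\theta$. Lemma \ref{tight} gives (iii) for all large $M$. It remains to construct $F_\omega$.

Choose $\sigma$ so that the error in Lemma \ref{beam}(ii) is at most $\theta/8$ and $\Gamma\cap B(q',C\sigma)\subset P_l$. Fix a small geodesic ball $S$ with closure in $P_k\cap B(q,\sigma^2)$. Let $F'$ be $e^{i\omega\xi\cdot x}$ times the span of the Dirichlet eigenfunctions of $S$ with eigenvalue at most $\sigma^4\omega^2$. Its unit vectors satisfy the hypothesis of Lemma \ref{beam}(ii). By Weyl's law, after decreasing $\delta$ we have $\dim F'\ge4\delta N$ for large $\omega$.

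If $l=0$, put $F''=F'$. If $l\ge1$, let $F''$ consist of the $g\in F'$ for which
$$Q^l_{\delta N}u^b_l=0,\qquad Q^l_{\delta N}K_ly^b_l=0.$$
Then $\dim F''\ge2\delta N$. For $l\ge1$ and $g\in F''$, writing $\tilde y=(I-Q^l_{\delta N})y_l$, we have
$$\ip{y_l}{u^b}+\ip{u_l}{y^b}=\ip{\tilde y}{u^b}+\ip{u_l-K_ly_l+K_l\tilde y}{y^b}.$$
The left side is therefore $O(\|\E z\|\|g\|)$, and this is immediate for $l=0$. Parts (i)--(iii) of Lemma \ref{beam} now give, for large $\omega$,
$$|\ip{y_k+\zeta u_k}{g}|\le\big(\tfrac\theta4\|z\|_*+C\|\E z\|\big)\|g\|,\qquad g\in F''.$$
On $F''$ we have $\|g\|_{H^1}\le C\omega\|g\|$. By \eqref{sob}, a large $M$ ensures $\|(I-Q^k_{MN})g\|\le\frac\theta8\|g\|$. Thus $F_\omega=Q^k_{MN}F''$ has the same dimension as $F''$ and satisfies (iv).
\end{proof}

We next locate hidden sequences. After passing to a subsequence, $(|u^j|^2+|y^j|^2)\,dS$ converges weakly to a measure $\mu$ on $\Gamma$. It is supported in $\overline{\Gamma_1}$, and it is nonzero by \eqref{full}.

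\begin{lemma}\label{normal}
Suppose that the normal chord from $q$ is transversal and ends at $q'$. If it is not orthogonal to $\Gamma$ at $q'$, or if $q'\notin\supp\mu$, then $q\notin\supp\mu$.
\end{lemma}

\begin{proof}
We use Lemma \ref{beam} with both signs, so that $\zeta=\mp1$. Fix a small $\sigma$; if $q'\notin\supp\mu$, require also that $\overline{B(q',C\sigma)}$ miss $\supp\mu$. Choose an open neighborhood $S\subset\Gamma\cap B(q,\sigma^2)$ of $q$ with $\mu(\partial S)=0$, on which the tangential part of $\xi$ has length at most $\sigma^2/2$.

Let $\chi\in C_c^\infty(S)$, $0\le\chi\le1$, and put $g^j=\chi\psi^j$, where $\psi^j=y^j+\zeta u^j+o(1)$ and $\|\psi^j\|_{H^1}=o(\omega_j)$. Along any subsequence on which $\|g^j\|$ is bounded below, the hypothesis of Lemma \ref{beam}(ii) eventually holds for $g^j/\|g^j\|$. In part (i) of that lemma, the terms containing $u^b,y^b$ tend to zero. This follows from (iv) and slowness in the first case, and from (iii) in the second. The errors $u^a-g^j$ and $y^a-\bar\zeta g^j$ are $o(1)$ outside $S$. Therefore
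$$\limsup_j\int\chi|y^j+\zeta u^j|^2\,dS\le C\sqrt\sigma\,\mu(S)^{1/2}\limsup_j\|g^j\|\le2C\sqrt\sigma\,\mu(S),$$
since subsequences with $g^j\to0$ contribute zero on the left. Add the inequalities for $\zeta=1$ and $\zeta=-1$, and let $\chi$ increase to $1_S$. We get $\mu(S)\le2C\sqrt\sigma\,\mu(S)$, so $\mu(S)=0$ if $\sigma$ was chosen small enough.
\end{proof}

We can now prove that small perturbations create exact controllability.

\begin{theorem}\label{exist}
If no union of patches is a normal trap, then for every $\varepsilon>0$ there is a tame controlling lossless feedback $K$ with $\|K\|<\varepsilon$.
\end{theorem}

\begin{proof}
Put $R_1=\Gamma_1$. Suppose that a nonempty union $R_k$ has been defined. It is not a trap, so it contains a patch $P$ and a point of $P$ whose normal chord is transversal and ends either nonorthogonally or outside $\overline{R_k}$. The same holds on the closure of a small geodesic ball $S\Subset P$. Let $V$ send the $i$th Dirichlet eigenfunction of $P\setminus\overline S$ to the $i$th one of $S$, and let $V=0$ on $L^2(S)$. Define $K^0=\rho(V-V^*)$ on $L^2(P)$, where $0<\rho<\min(\varepsilon,\kappa_0)$. Continue with $R_{k+1}=R_k\setminus P$. We obtain a lossless feedback $K^0$ of norm $\rho$, which is tame by \eqref{sob}.

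Suppose that $K^0$ has a hidden sequence. We claim that $u^j,y^j\to0$ in $L^2(\Gamma\setminus R_k)$ for every $k$. This holds for $k=1$. If it holds for $k$, then $\supp\mu\subset\overline{R_k}$, and Lemma \ref{normal} gives $\mu(\overline S)=0$ for the corresponding ball. Hence
$$1_Sy^j\to0,\qquad\rho\|1_{P\setminus S}y^j\|=\|1_SK^0y^j\|=\|1_Su^j\|+o(1)\to0.$$
So $y^j$, and then $u^j$, tend to zero on $P$. The claim follows and gives $\mu=0$, a contradiction. Theorem \ref{approx} completes the proof.
\end{proof}

The geometric assumption cannot be dropped.

\begin{theorem}\label{nec}
If there is a normal trap $R$ from which all normal chords are transversal, then no lossless feedback is controlling. Consequently, for convex $\Omega$ the following are equivalent:

(i) no union of patches is a normal trap;

(ii) there is a controlling lossless feedback;

(iii) there are controlling lossless feedbacks of arbitrarily small norm.
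\end{theorem}

\begin{proof}
In view of Theorem \ref{exist}, only the first assertion needs proof.

{\bf Step 1: the return map.} Let $\beta(q)=q-\ell(q)\nu(q)$ be the end of the normal chord from $q\in R$. The functions $\beta,\ell$ are smooth, and $\ell$ is bounded above and away from zero. Differentiating this formula and taking the scalar product with $\nu(q)=-\nu(\beta(q))$ shows that $\ell$ is locally constant. The normal chord from $\beta(q)$ is transversal and ends at $q$. Hence $\beta$ is a diffeomorphism of $R$ onto an open subset of $\Gamma$ contained in $\overline R$. Since $\overline R\setminus R$ is null, $\beta(q)\in R$ and $q=\beta(\beta(q))$ for almost every $q\in R$. So $\beta(R)$ has full measure in $\overline R$.

{\bf Step 2: reflected waves.} Fix $q\in R$, a small $\sigma$, and then a sufficiently small neighborhood $S$ of $q$. Consider the state $z'$ built from \eqref{Phi} for the normal chord, with $g\in C_c^\infty(S)$ independent of $\omega$. The phase is stationary in $(r,\eta)$ exactly when $k(\eta)=-\nu(q_r)$ and $x=q_r+tk(\eta)$ for some $t$, and its critical value is $t$. For $x$ on either graph there is at most one such point, with $t=0$ on the lower graph and $t=\ell$ on the upper graph. At $r=0$ the Hessian determinant is $\pm\det(I-t\gamma_0''(0))$. It is nonzero in both cases, since $I-\ell\gamma_0''(0)=d\beta(q)$.

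By stationary phase \cite[Section 7.7]{Hor}, the two traces of $\Phi$ are $c_0g+O(h)$ and $e^{i\omega\ell}(c_1g)\circ\beta^{-1}+O(h)$, with smooth nonvanishing $c_0,c_1$. In the same way, $h\nabla\Phi=-i\nu\Phi+O(h)$ on the lower graph and $h\nabla\Phi=i\nu\Phi+O(h)$ on the upper graph. In particular $h\Lambda u'\to0$. Put $a=c_0g$ and $Va=(c_1g)\circ\beta^{-1}$. As $\omega\to\infty$,
\begin{equation}\label{quasi}
f'\to0,\qquad u'=a+Ve^{i\omega\ell}a+o(1),\qquad y'=-a+Ve^{i\omega\ell}a+o(1).
\end{equation}
By \eqref{green}, $\Re\ip{u'}{y'}\to0$, so $\|Va\|=\|a\|$. Cover $R$, up to a null set, by countably many disjoint open subsets of such neighborhoods. The maps $V$ combine to a unitary operator on $L^2(R)$. By addition, states satisfying \eqref{quasi} exist for every $a$ in a dense subspace $\mathcal D\subset L^2(R)$, and $\ell$ takes finitely many values on the support of each such $a$.

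{\bf Step 3: a resonance.} Let $K$ be lossless. It leaves $L^2(R)$ invariant, and $\Theta=-(I+K)^{-1}(I-K)V$ is unitary there. For the states in \eqref{quasi},
$$y_0'\to0,\qquad u'-Ky'=(I+K)(I-\Theta e^{i\omega\ell})a+o(1).$$
We claim that $I-\Theta e^{i\omega_*\ell}$ is not invertible for some real $\omega_*$. The operator $\Theta e^{i\omega\ell}$ is a strict contraction for $\Im\omega>0$, and its inverse is one for $\Im\omega<0$. If the claim failed, then for a unit vector $a$ the function
$$\Re\ip{(I-\Theta e^{i\omega\ell})^{-1}a}{a}-\tfrac12$$
would be harmonic on $\mathbb C$, nonnegative above the real axis and nonpositive below it. It would thus be a multiple of $\Im\omega$. But it tends to $1/2$ as $\Im\omega\to+\infty$.

The normal operator $I-\Theta e^{i\omega_*\ell}$ is therefore not bounded below. Given $\varepsilon>0$, choose a unit vector $a\in\mathcal D$ whose image has norm less than $\varepsilon$. Simultaneous Diophantine approximation gives $\omega_j\to\infty$ with $e^{i\omega_j\ell}a\to e^{i\omega_*\ell}a$. Along this sequence $\|u'\|^2+\|y'\|^2\to4$, while the right side of \eqref{H} has upper limit at most $C(1+\|K\|)\varepsilon$. So \eqref{H} fails, and $K$ is not controlling.
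\end{proof}

\begin{example}
Let $\Omega$ be a ball centered at the origin, and let $m=1$. Then $\Gamma_1$ is a normal trap exactly when $\overline{\Gamma_1}=-\overline{\Gamma_1}$. If $\Gamma_0$ is a single cap, however small, arbitrarily small lossless feedbacks on its complement give exact controllability. If $\Gamma_0$ consists of two small antipodal caps of equal size, no lossless feedback on their complement does so.
\end{example}

Finally we turn to density. Let $\mathcal B$ be the set of $q\in\overline{\Gamma_1}$ whose normal chord either is not transversal or ends orthogonally at a point of $\overline{\Gamma_1}$. This set is closed.

\begin{theorem}\label{generic}
If $\mathcal B$ has surface measure zero, then the controlling feedbacks form an open and dense subset of $\{K\in\mathcal K:\|K\|<\kappa_0\}$.
\end{theorem}

\begin{proof}
Openness follows from Lemma \ref{hautus}. By Theorem \ref{approx}, it suffices to approximate a tame $K$ by tame feedbacks without hidden sequences. Let $K$ be bounded on $H^s$, $0<s<1/2$. By duality it is also bounded on $H^{-s}$. Fix $\varepsilon>0$ and a patch $P$, and choose a small geodesic ball $S$ with $\overline S\subset P\setminus\mathcal B$.

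{\bf Step 1: modes weakly coupled to $\mathcal B$.} For $j\ge1$, let $G_j$ be the span of the Dirichlet eigenfunctions of $S$ with indices $2^j\le i<2^{j+1}$. By \eqref{sob},
\begin{equation}\label{Gj}
\|Kg\|_{H^{\pm s}}\le C2^{\pm js/d}\|g\|,\qquad g\in G_j.
\end{equation}
Let $\chi\in C^\infty(\Gamma)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $\mathcal B$. For an integer $t\ge1$, let $\Pi$ project onto the first $t2^j$ eigenfunctions of $-\Delta_\Gamma$ on $\Gamma$. The pointwise Weyl bound gives $\|\chi\Pi\|_{HS}^2\le Ct2^j\|\chi\|_{L^2}^2$ for the Hilbert--Schmidt norm. Also $\|(I-\Pi)Kg\|\le Ct^{-s/d}\|g\|$ on $G_j$. Hence
$$\|\chi K|_{G_j}\|_{HS}^2\le C(t^{-2s/d}+t\|\chi\|_{L^2}^2)2^j.$$
Given $\theta>0$, choose first $t$ and then $\chi$ so that this is at most $\theta^22^{j-1}$. This is possible because $\mathcal B$ is compact and null. As $\chi K$ is real, there is a subspace $G_j'\subset G_j$ of dimension $2^{j-1}$, spanned by real functions, on which $\chi K$ has norm at most $\theta$.

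The commutator of $\chi^2$ and $(1-\Delta_\Gamma)^{s/2}$ is bounded on $U$, so $\|\chi^2\psi\|_{H^s}\le\|\psi\|_{H^s}+C_\chi\|\psi\|$. Choose $j_0$ large in terms of $\chi$. For $j_0\le j\le l$ and unit vectors $g\in G_j'$, $g'\in G_l'$, \eqref{Gj} then gives
$$|\ip{\chi Kg}{\chi Kg'}|\le\min(\theta^2,C2^{-(l-j)s/d}),$$
with $C$ independent of $\theta$ and $\chi$. By Schur's test, the square of the norm of $\chi K$ on $G'=\bigoplus_{j\ge j_0}G_j'$ is at most $2\sum_{k\ge0}\min(\theta^2,C2^{-ks/d})$. We fix $\theta$ so that this is at most $\varepsilon^2/4$.

{\bf Step 2: the perturbation.} List real orthonormal bases of the $G_j'$, $j\ge j_0$, in order of increasing $j$. Let $V$ send the $i$th Dirichlet eigenfunction of $P\setminus\overline S$ to the $i$th vector of this list, and let $V=0$ on $L^2(S)$. That vector lies in $G_j$ with $2^j\asymp i$. So $V$ and $V^*$ are bounded on $H^s$, by \eqref{sob}. Moreover
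$$V^*V=1_{P\setminus S},\qquad V^*=V^*1_S,\qquad\|V^*K\chi\|=\|\chi KV\|\le\varepsilon/2.$$
Set $K^0=K+\varepsilon(V-V^*)$ on $L^2(P)$, and do the same on every patch. Then $K^0$ is tame and lossless, and $\|K^0-K\|=\varepsilon$.

Suppose that $K^0$ has a hidden sequence. Lemma \ref{normal} gives $\supp\mu\subset\mathcal B$. Thus $(1-\chi)y^j$, $1_Sy^j$ and $1_Su^j$ tend to zero, and
$$o(1)=V^*K^0y^j=V^*K\chi1_Py^j+\varepsilon1_Py^j+o(1).$$
It follows that $\varepsilon\|1_Py^j\|\le\frac\varepsilon2\|1_Py^j\|+o(1)$ on every patch. Hence $y^j\to0$ and $u^j\to0$, which contradicts \eqref{full}.
\end{proof}

\begin{example}
Let $\Omega=\{1<|x|<2\}$, and let $\Gamma_0$ be the inner sphere. For $K=0$, whispering gallery modes along the outer sphere prevent exact controllability. Here $\mathcal B$ is empty. By Theorem \ref{generic}, an open dense set of small feedbacks in $\mathcal K$ gives exact controllability.
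\end{example}

\begin{example}
Let $\Omega$ be convex, with real analytic boundary, and not of constant width; any ellipsoid other than a ball will do. The points whose normal chord ends orthogonally form an analytic subset of the connected manifold $\Gamma$. If this subset were all of $\Gamma$, the chord length would be constant, as in the proof of Theorem \ref{nec}, and so would the width. It therefore has measure zero, and Theorem \ref{generic} applies to every choice of $\Gamma_0$ and of the patches. The geometric control condition, on the other hand, fails whenever $\overline{\Gamma_0}$ misses both ends of a diameter.
\end{example}

\begin{remark}
Every controlling $K$ also gives uniform stabilization from $\Gamma_0$. Take $v=-y_0$. By \eqref{green} and \eqref{inverse}, the resulting operator is maximal dissipative with compact resolvent, and $\|y_0\|^2\le\|f\|\|z\|$ on its domain. Then \eqref{H} gives $\|z\|\le C\|f\|$ for all real $\omega$. By the Gearhart--Pr\"uss theorem \cite{Pru}, the energy decays exponentially, with no loss of derivatives. In the last example, damping on an arbitrarily small part of the wall thus suffices, while the rest of the wall absorbs no energy and its gain couples only nearby points.
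\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{Amm} K. Ammari, Dirichlet boundary stabilization of the wave equation, Asymptot. Anal. 30 (2002), 117--130.
\bibitem{BLR} C. Bardos, G. Lebeau, J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992), 1024--1065.
\bibitem{BG} N. Burq, P. G\'erard, Condition n\'ecessaire et suffisante pour la contr\^olabilit\'e exacte des ondes, C. R. Acad. Sci. Paris S\'er. I 325 (1997), 749--752.
\bibitem{BZ} N. Burq, M. Zworski, Geometric control in the presence of a black box, J. Amer. Math. Soc. 17 (2004), 443--471.
\bibitem{CG} S. Chatterjee, J. Galkowski, Arbitrarily small perturbations of Dirichlet Laplacians are quantum unique ergodic, arXiv:1603.00597.
\bibitem{CM} J. P. Corfmat, A. S. Morse, Decentralized control of linear multivariable systems, Automatica 12 (1976), 479--495.
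\bibitem{DS} K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces I, North-Holland, 2001, 317--366.
\bibitem{DW} E. J. Davison, S. H. Wang, Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback, IEEE Trans. Automat. Control 18 (1973), 24--32.
\bibitem{DO} M. Duprez, G. Olive, Compact perturbations of controlled systems, arXiv:1701.06519.
\bibitem{DJN} S. Dyatlov, L. Jin, S. Nonnenmacher, Control of eigenfunctions on surfaces of variable curvature, arXiv:1906.08923.
\bibitem{GZ} B.-Z. Guo, X. Zhang, The regularity of the wave equation with partial Dirichlet control and colocated observation, SIAM J. Control Optim. 44 (2005), 1598--1613.
\bibitem{Had} S. Hadd, Exact controllability of infinite dimensional systems persists under small perturbations, J. Evol. Equ. 5 (2005), 545--555.
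\bibitem{Hor} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.
\bibitem{Kat} T. Kato, Perturbation Theory for Linear Operators, 2nd ed., Springer, 1976.
\bibitem{LT} I. Lasiecka, R. Triggiani, The operator $B^*L$ for the wave equation with Dirichlet control, Abstr. Appl. Anal. (2004), 625--634.
\bibitem{LM} E. B. Lee, L. Markus, Foundations of Optimal Control Theory, Wiley, 1967.
\bibitem{Lio} J.-L. Lions, Exact controllability, stabilization and perturbations for distributed systems, SIAM Rev. 30 (1988), 1--68.
\bibitem{MP} Z.-D. Mei, J.-G. Peng, Perturbations of admissibility, exact controllability, exact observability and regularity, arXiv:1606.06844.
\bibitem{Mil} L. Miller, Controllability cost of conservative systems: resolvent condition and transmutation, J. Funct. Anal. 218 (2005), 425--444.
\bibitem{PTZ} Y. Privat, E. Tr\'elat, E. Zuazua, Optimal observability of the multi-dimensional wave and Schr\"odinger equations in quantum ergodic domains, arXiv:1211.5655.
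\bibitem{Pru} J. Pr\"uss, On the spectrum of $C_0$-semigroups, Trans. Amer. Math. Soc. 284 (1984), 847--857.
\bibitem{Ral} J. Ralston, Solutions of the wave equation with localized energy, Comm. Pure Appl. Math. 22 (1969), 807--823.
\bibitem{RV} M. Rudelson, R. Vershynin, No-gaps delocalization for general random matrices, Geom. Funct. Anal. 26 (2016), 1716--1776.
\bibitem{Sal} D. Salamon, Infinite dimensional linear systems with unbounded control and observation: a functional analytic approach, Trans. Amer. Math. Soc. 300 (1987), 383--431.
\bibitem{Sch} E. Schenck, Exponential stabilization without geometric control, arXiv:1011.1699.
\bibitem{Tay} M. E. Taylor, Partial Differential Equations II, Springer, 1996.
\bibitem{TW} M. Tucsnak, G. Weiss, Observation and Control for Operator Semigroups, Birkh\"auser, 2009.
\bibitem{Wei} G. Weiss, Regular linear systems with feedback, Math. Control Signals Systems 7 (1994), 23--57.
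\bibitem{ZW} X. Zhao, G. Weiss, Well-posedness and generic exact controllability of coupled systems, conference paper, 2010.
\end{thebibliography}
\end{document}
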